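# Instance-optimal rates for infinite-horizon restless bandits with many arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted restless bandits with $N$ identical finite-state arms, a fixed fraction of which is pulled in every period. Zhang and Frazier (2022) bound the optimality gap by $O(\sqrt N)$ by comparing a policy with a linear programming relaxation. On a given instance, much smaller losses may be attainable. We introduce the fluid-hedge policy, which is computed in time polynomial in the number of states, the effective horizon and $\log N$. With no assumption on the instance, its loss against the relaxation is $O(\sqrt N)$, is $o(\sqrt N)$ whenever any policy achieves this, and is polynomially smaller than $\sqrt N$ whenever any policy achieves this. For almost every transition kernel, its loss has the smallest growth exponent attainable by any policy. We also address a question of Zhang and Frazier: non-degeneracy guarantees an $O(1)$ loss if and only if the discount factor is at most $1/4$, and a stability condition suffices for larger discount factors.

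**Keywords:** restless bandits, fluid relaxation, affine decision rules, non-degeneracy

## 1. Introduction

A restless bandit consists of $N$ Markov decision processes, called arms, that share a budget. In each period a controller sees the state of every arm and pulls $\alpha N$ of them. The arms then earn rewards and move independently. The goal is to maximize the expected discounted reward over an infinite horizon.

Exact dynamic programming is impractical with many arms and states. Policies are therefore designed from a linear programming (LP) relaxation in which the budget holds only in expectation. We call a policy's shortfall from the relaxation its *regret*. Regret is an upper bound on the *optimality gap*, the shortfall from an optimal policy. The main theorem of Zhang and Frazier (2022) obtains an $O(\sqrt N)$ optimality gap by showing that fluid-balance policies have $O(\sqrt N)$ regret.

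That order of regret cannot be improved on all instances at once, but it can be far from the best possible on a particular instance. The best possible is the regret of an optimal policy, which we denote by $G_N$. We give one efficiently computable policy that adapts to $G_N$ without knowing it (Theorem 1).

* **On every instance**, its regret is $O(\sqrt N)$. It is $o(\sqrt N)$ if $G_N=o(\sqrt N)$, and it has an exponent below $1/2$ if $G_N$ does.
* **On uniformly noisy instances**, which include all those with positive transition probabilities, its regret has the same growth exponent as $1+G_N$.

These results require neither indexability, nor non-degeneracy, nor a unique LP solution. The gain can be the full factor $\sqrt N$. For every discount factor we give an instance where following the LP solution has optimality gap $\Omega(\sqrt N)$, while our policy has gap $O(1)$.

The policy follows a slightly suboptimal fluid trajectory that has room to absorb its own fluctuations. The main obstacle is that the controller chooses the noise, since different actions create fluctuations of different sizes and directions. This makes the search for a trajectory non-convex. It also allows an optimal policy to confine noisy actions to rare events, so that its mean trajectory need not have enough room. We resolve the first difficulty with a polynomial number of LPs, and the second by thinning the optimal policy's scenario tree.

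Zhang and Frazier also ask for a non-degeneracy condition that yields an $O(1)$ gap over an infinite horizon. Theorem 2 gives one, with a locally linear policy in place of a fluid-balance policy. If fluctuations around a non-degenerate solution grow at rate $\rho$ and the discount factor is $\gamma$, then $\gamma\rho^2\le1$ suffices. A three-state example shows that this threshold is sharp for regret.

Section 2 reviews earlier work. Sections 3 and 4 present the model and the relaxation. Section 5 introduces the hedging condition, and Section 6 gives the policy and the theorems. Section 7 contains the examples and Section 8 concludes. Proofs of the numbered lemmas and propositions are in the Appendix.

## 2. Literature Review

### 2.1 Infinite-horizon restless bandits

The model is due to Whittle (1988). For discounted rewards, $O(\sqrt N)$ bounds are given by Zhang and Frazier (2022), by Ghosh et al. (2023) for clustered multi-action arms, and by Brown and Zhang (2025) for heterogeneous arms and several resources. The last two papers also analyze policies that re-solve the LP, and Ghosh et al. prove a matching lower bound for their algorithm. We know of no earlier discounted result that adapts to $G_N$.

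For average rewards, faster rates are known under non-degeneracy and local stability (Hong et al. 2024, 2026). The rule in Theorem 2 is a time-varying form of the locally linear rules used there. Motte and Pham (2019) obtain rates that depend on the discount factor and a Lipschitz constant for general mean-field decision processes.

### 2.2 Finite-horizon restless bandits

Brown and Smith (2020) prove an $O(\sqrt N)$ gap. Under non-degeneracy, Zhang and Frazier (2021) obtain $O(1)$ and Gast et al. (2021) obtain an exponentially small gap. Zhang (2024) gives bounds that improve with the degree of non-degeneracy. Yan et al. (2025) obtain a polylogarithmic gap to the true optimum when the LP solution is unique, by solving a Gaussian stochastic program. The constants in these bounds depend on the horizon. Proposition 2 shows that the guarantees under non-degeneracy do not extend to the discounted problem.

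### 2.3 Related techniques

Our policy is a clipped affine decision rule (Ben-Tal et al. 2004, Goulart et al. 2006), and its reserves resemble safety stocks in network control (Meyn 2005). Correlating an arbitrary policy with the noise, as in Lemma 3, is the idea behind dual linear decision rules (Kuhn et al. 2011). Algorithm 1 combines secant relaxations (Falk and Soland 1969) with bound tightening, both standard in global optimization. Our contribution is the comparison with optimal policies when the noise depends on the decisions, together with a polynomial-time way to exploit it.

## 3. System Model

Each arm has state space $S$, with $d=|S|\ge2$, and actions $0$ (idle) and $1$ (pull). An arm in state $s$ that receives action $a$ earns $r(s,a)$ and moves to $i$ with probability $p(s,a,i)$, independently of the other arms. We normalize rewards to $[0,1]$ and write $p_{\min}$ for the smallest positive transition probability.

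All arms start in state $s^*$. Exactly $\alpha N$ arms are pulled in each period, where $\alpha\in(0,1)$ is rational. We consider only population sizes for which the budget is an integer, and call them *admissible*.

Let $Z_t(s)$ count the arms in state $s$ in period $t$, and let $X_t(s,a)$ count those that receive action $a$. Policies may depend on the history. For $\gamma\in(0,1)$, set
$$V_N(\pi)=\mathbb E_\pi\sum_{t\ge1}\gamma^t\,r\cdot X_t,\qquad V_N^*=\sup_\pi V_N(\pi).$$

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and inequalities between arrays are entrywise. The positive constants $C,c$ may change from line to line. They depend on the bandit, but not on population sizes or on the horizons $T$ and $K$ below.

## 4. Background: Preliminary Results and Notation

**Linear programming relaxation.** For a real array $y$ on $S\times\{0,1\}$, write
$$\bar y(s)=y(s,0)+y(s,1),\qquad (yP)(i)=\sum_{s,a}y(s,a)p(s,a,i).$$
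Call $y$ *balanced* if $\sum_s y(s,1)=\alpha\sum_s\bar y(s)$. Fix a horizon $T\le\infty$. A *flow* from period $t$ with *source* $z$ is a sequence $(y_u)_{t\le u\le T}$ of balanced arrays with $\bar y_t=z$ and $\bar y_{u+1}=y_uP$. Flows may have negative entries, so linear combinations of flows are flows.

A *plan* is a nonnegative flow from period 1 whose source is the unit vector $\mathbf 1_{s^*}$. Let $\hat v_T$ be the maximum of $\sum_{t\le T}\gamma^t r\cdot x_t$ over plans. The *loss* $\ell(x)$ of a plan is its shortfall from $\hat v_T$.

Under any policy, $(\mathbb EX_t/N)_t$ is a plan, so $V_N^*\le N\hat v_\infty$. Define
$$R_N(\pi)=N\hat v_\infty-V_N(\pi),\qquad G_N=N\hat v_\infty-V_N^*.$$
The optimality gap of $\pi$ equals $R_N(\pi)-G_N$ and is at most $R_N(\pi)$. A superscript $T$ denotes the corresponding quantity for horizon $T$. Since rewards lie in $[0,1]$,
$$R_N(\pi)\le R^T_N(\pi)+CN\gamma^T,\qquad G^T_N\le G_N+CN\gamma^T.\tag{1}$$

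The following form of LP duality is uniform in the horizon.

**Lemma 1.** *For each $T\le\infty$ there are reduced costs $0\le c_t(s,a)\le C\gamma^t$ such that $\ell(x)=\sum_t c_t\cdot x_t$ for every plan. Consequently, $R_N^T(\pi)=\mathbb E_\pi\sum_{t\le T}c_t\cdot X_t$.*

**Rounding.** Let $Y\ge0$ be balanced with total mass $N$, and let $Z$ be a vector of state counts. There is a feasible integer action $X$ with
$$\bar X=Z,\qquad\|X-Y\|\le\|Z-\bar Y\|+2d.\tag{2}$$
To construct it, move mass from states with $\bar Y>Z$ to states with $\bar Y<Z$, keeping its action label. Then round the pulled amounts up or down while preserving their sum $\alpha N$. If $\bar Y=Z$, zero entries of $Y$ remain zero.

**Additional notation.** An *edge* is a pair $e=\{i,j\}$ of states with $i<j$, in some fixed order on $S$. Put
$$v_e=\mathbf 1_i-\mathbf 1_j,\qquad w_e(y)=\sum_{s,a}y(s,a)p(s,a,i)p(s,a,j).$$
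For a flow, write $w_{t,e}(y)=w_e(y_t)$. If action $X$ leads to the state counts $Z'$, its noise is $\xi=Z'-XP$. For $f\in\mathbb R^S$,
$$\sigma(f)^2:=\operatorname{Var}(f\cdot\xi)=\sum_e w_e(X)(f\cdot v_e)^2.\tag{3}$$

**Lemma 2.** *Let $\chi=\frac18\sqrt{p_{\min}/3}$. For every integer action $X$ and every $f$, we have $\mathbb E|f\cdot\xi|\ge8\chi\sigma(f)$.*

## 5. Hedging Conditions

In this section $T$ is finite. For a nonnegative flow $x$ and $t<T$, define the *capacity*
$$b_{t,e}(x)=\max\{b\ge0:\text{some flow }h\text{ from period }t+1\text{ has source }bv_e\text{ and }|h_u|\le x_u\text{ for all }u>t\}.$$
It measures how large a shock in direction $\pm v_e$ can be carried to the horizon without more than doubling any entry of $x$. Capacity is positively homogeneous and superadditive in $x$, and hence concave.

**Definition 1.** For $1\le K<T$, a plan $x$ is *$(K,\delta)$-hedged* if
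$$b_{t,e}(x)\ge\delta\sqrt{w_{t,e}(x)}\qquad\text{for all }t\le K\text{ and all edges }e.$$

We show that a policy with small regret yields a hedged plan with small loss. The sharpest version holds when the controller cannot switch the noise off.

**Definition 2.** An edge $e$ is *live* at $t$ if $w_{t,e}(x)>0$ for some plan. The bandit is *uniformly noisy* if there is $\kappa>0$ such that, for every horizon, plan $x$ and period $t$, the endpoints of each edge live at $t$ are joined by a path of edges $e$ with $w_{t,e}(x)\ge\kappa$.

Each of the following conditions is sufficient.

* *One action has an entrywise positive kernel.* Then $w_{t,e}\ge\min(\alpha,1-\alpha)p_{\min}^2$ for all edges. This covers Lebesgue-almost every kernel.
* *The two kernels are irreducible and have the same support.* Choose $m$ so that any two states in one cyclic class are joined by a path of exactly $m$ steps. Under every plan, each state reachable in period $t$ has mass at least $p_{\min}^m$. Hence live edges have $w_{t,e}\ge p_{\min}^{m+2}$.

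**Lemma 3.** *If the bandit is uniformly noisy, then for every admissible $M$ there is a $(T-1,c/\sqrt M)$-hedged plan with loss $G_M^T/M$.*

For arbitrary kernels, we lose a constant factor for each hedged period.

**Lemma 4.** *There is $\Lambda>1$, depending only on $d$ and $p_{\min}$, with the following property. For every admissible $M$ and every $1\le K<T$, there is a $(K,\Lambda^{-K}/\sqrt M)$-hedged plan with loss at most $\Lambda^KG_M^T/M$.*

## 6. Fluid-hedge Policy

### 6.1 Construction

Let $T\ge2$ be the least integer with $\gamma^T\le N^{-2}$. For $1\le K<T$, let $n=K\binom d2$ be the number of pairs $j=(t,e)$ with $t\le K$, and set
$$\delta_K=\frac{\lceil2n^{3/2}K/\gamma\rceil}{\lfloor\sqrt N\rfloor},\qquad\varepsilon_K=\frac{\gamma^K}{\lfloor\sqrt N\rfloor}.$$
The sequence $\delta_K$ is nondecreasing, and $\delta_K\le CK^{5/2}/\sqrt N$. The constraints in Definition 1 are not convex, but the following search satisfies them approximately.

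**Algorithm 1 (plan search at depth $K$).**

1. Set $u_j=1$ for each of the $n$ pairs $j$.
2. Let $\mathcal Q$ be the set of plans with $\ell(x)\le\varepsilon_K$ such that, for all $j$,
$$w_j(x)\le u_j^2,\qquad u_jb_j(x)\ge\delta_Kw_j(x).$$
If $\mathcal Q$ is empty, report failure.
3. For each $j$, find $x^j\in\mathcal Q$ maximizing $w_j$. If some $j$ has $u_j^2>1/N$ and $w_j(x^j)\le u_j^2/4$, halve that $u_j$ and return to step 2.
4. Output $\frac1n\sum_jx^j$.

**Lemma 5.** *Algorithm 1 solves $O(n^2\log N)$ LPs of size polynomial in $d$ and $T$. It succeeds whenever a $(K,\delta_K)$-hedged plan with loss at most $\varepsilon_K$ exists. Any output $x$ has $\ell(x)\le\varepsilon_K$ and satisfies, for each $j$,*
$$w_j(x)\le1/N\quad\text{or}\quad b_j(x)\ge\delta_K\sqrt{w_j(x)/(4n)}.\tag{4}$$

Let $K_N$ be the largest depth at which the search succeeds, and let $x$ be its output. If the search never succeeds, let $K_N=0$ and let $x$ be an optimal plan. For each $t\le K_N$ and each $e$, compute a flow $h^{t,e}$ attaining $b_{t,e}=b_{t,e}(x)$. Below, $n=K_N\binom d2$.

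**Algorithm 2 (fluid-hedge policy $\pi_N$).** In period $t\le T$:

1. Form the target
$$Y_t=Nx_t+\sum_{u\le\min(t-1,K_N)}\sum_e\phi_{u,e}\,h_t^{u,e}.$$
2. Play the action $X_t$ obtained from $Y_t$ and $Z_t$ by (2).
3. Before the transitions, mark $\min\{X_t(s,a),\lfloor Y_t(s,a)\rfloor\}$ arms of each pair $(s,a)$.
4. A marked arm of pair $(s,a)$ that moves to $I$ contributes
$$1\{I=i\}\,p(s,a,j)-1\{I=j\}\,p(s,a,i)$$
to edge $e=\{i,j\}$. Let $\xi_{t,e}$ be the sum of these contributions.
5. If $t\le K_N$ and $b_{t,e}>0$, let $\phi_{t,e}$ be the point of $[-N/n,N/n]$ closest to $\xi_{t,e}/b_{t,e}$. Otherwise let $\phi_{t,e}=0$.

After period $T$, play any feasible actions.

The target has at most $n$ correction terms, each bounded entrywise by $Nx_t/n$. Thus $Y_t$ is balanced, has mass $N$, and satisfies
$$0\le Y_t\le2Nx_t.\tag{5}$$
In particular, the policy is well defined on every sample path.

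**Proposition 1.** *For every bandit, $R_N(\pi_N)\le C(1+\gamma^{K_N}\sqrt N)$.*

### 6.2 Main result

**Theorem 1.** *For rational data, $\pi_N$ is computed in time polynomial in the input length, $1/(1-\gamma)$ and $\log N$. For every bandit, its regret, and hence its optimality gap, satisfies the following bounds.*

*(a) $R_N(\pi_N)=O(\sqrt N)$.*

*(b) If $G_N=o(\sqrt N)$, then $R_N(\pi_N)=o(\sqrt N)$.*

*(c) There is $\nu>0$, depending only on $d$, $p_{\min}$ and $\gamma$, such that $G_N=O(N^\beta)$ with $0\le\beta<1/2$ implies*
$$R_N(\pi_N)=O\big(N^{1/2-\nu(1/2-\beta)}\big).$$

*(d) If the bandit is uniformly noisy, then for every admissible $M\le cN/\log^5N$,*
$$R_N(\pi_N)\le C\Big(1+\frac NM\,G_M\Big).$$

*Proof.* The running time follows from Lemma 5 and $T=O(\log N/(1-\gamma))$. Part (a) follows from Proposition 1.

We claim that if a $(K,\delta_K)$-hedged plan with loss $\ell$ exists, then
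$$R_N(\pi_N)\le C\big(1+\gamma^K\sqrt N+N\ell\big).\tag{6}$$
If $K_N\ge K$, this is immediate from Proposition 1. Otherwise the same plan is $(K_N+1,\delta_{K_N+1})$-hedged, yet the search fails at depth $K_N+1$. Lemma 5 then gives $\ell>\varepsilon_{K_N+1}$. Hence $\gamma^{K_N}\sqrt N\le N\ell/\gamma$, and Proposition 1 again gives (6).

For (d), take $K=T-1$. Then $\delta_K\le C(\log N)^{5/2}/\sqrt N$, so the plan of Lemma 3 is $(K,\delta_K)$-hedged when $M\le cN/\log^5N$. Apply (6), (1) and $\gamma^T\le N^{-2}$.

For (b) and (c), let $M$ be the largest admissible size not exceeding $(\Lambda^K\delta_K)^{-2}$. For the choices of $K$ below this threshold tends to infinity, so $M\ge cN/(\Lambda^{2K}K^5)$ for large $N$. Lemma 4, (1) and (6) give
$$R_N(\pi_N)\le C\Big(1+\gamma^K\sqrt N+\Lambda^K\frac NMG_M+\frac{\Lambda^K}N\Big).\tag{7}$$

In (b), fix $K$. Then $M$ is of order $N$, so (7) yields $\limsup_N R_N(\pi_N)/\sqrt N\le C\gamma^K$. The policy does not depend on this choice of $K$, so we may let $K\to\infty$.

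In (c), choose
$$K=\Big\lfloor\frac{(1/2-\beta)\log N}{\log(\Lambda^4/\gamma)}\Big\rfloor.$$
For large $N$ we have $1\le K<T$ and $\Lambda^{4K}\le\sqrt N$. Moreover,
$$\Lambda^K\frac NMG_M\le C\Lambda^{3K}K^5N^\beta\le C\Lambda^{4K}N^\beta\le C\gamma^K\sqrt N.$$
Thus (7) proves (c) with $\nu=\log(1/\gamma)/\log(\Lambda^4/\gamma)$. ∎

Taking $M$ of order $N/\log^5N$ in (d), and using $R_N(\pi)\ge G_N$ for every $\pi$, gives the following.

**Corollary 1.** *For a uniformly noisy bandit,*
$$\limsup_{N\to\infty}\frac{\log(1+R_N(\pi_N))}{\log N}=\limsup_{N\to\infty}\frac{\log(1+G_N)}{\log N}=:\beta^*.$$
*Hence $V_N^*-V_N(\pi_N)\le N^{\beta^*+o(1)}$. If $G_N=O(\log^{-5}N)$, then $V_N^*-V_N(\pi_N)=O(1)$.*

### 6.3 Non-degenerate instances

We next give an explicit rate that needs no noise assumption. Call an optimal infinite-horizon plan $x$ *non-degenerate* if there are $\mu>0$ and states $s_t$ with $x_t(s_t,0),x_t(s_t,1)\ge\mu$ for all $t$.

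Let $q_t(s)=x_t(s,1)/\bar x_t(s)$, taking any value in $[0,1]$ when $\bar x_t(s)=0$. For a vector $D$ whose entries sum to zero, define
$$(L_tD)(s,1)=q_t(s)D(s)-1\{s=s_t\}\,q_t\cdot D,\qquad(L_tD)(s,0)=D(s)-(L_tD)(s,1),$$
and let $\Phi_tD=(L_tD)P$. Call $\rho>1$ a *growth bound* if, for some $C_1$,
$$\|\Phi_{t-1}\cdots\Phi_uD\|\le C_1\rho^{t-u}\|D\|\qquad\text{for all }t\ge u\text{ and all such }D.$$
Since $|q_t\cdot D|\le\|D\|/2$, we have $\|\Phi_tD\|\le2\|D\|$. Thus $2$ is always a growth bound.

Put $D_t=Z_t-N\bar x_t$. The *linear policy* rounds $Nx_t+L_tD_t$ until the first period $\tau$ with $\|D_\tau\|>\mu N$, and acts arbitrarily from then on.

**Theorem 2.** *Suppose a non-degenerate optimal plan has growth bound $\rho$, and let $\theta=\log(1/\gamma)/\log\rho$. The linear policy has regret $O(N^{1-\theta/2})$. In particular, its optimality gap is $O(1)$ if $\gamma\rho^2\le1$, and non-degeneracy alone suffices when $\gamma\le1/4$.*

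*Proof.* Let $t<\tau$. The array $Nx_t+L_tD_t$ is balanced and has state marginal $Z_t$. In a state $s\ne s_t$, its entries are $q_t(s)Z_t(s)$ and $(1-q_t(s))Z_t(s)$. In $s_t$, both entries are at least $\mu N-\|D_t\|\ge0$. The policy is therefore feasible.

By induction on $t<\tau$, $Z_t$ is supported where $\bar x_t>0$, and $X_t$ is supported where $x_t>0$. Optimality of $x$ gives $c_t\cdot x_t=0$, so $c_t\cdot X_t=0$. Lemma 1 now bounds the regret by $CN\,\mathbb E\gamma^\tau$.

Let $\xi_t=Z_{t+1}-X_tP$. For $t<\tau$ we have $D_{t+1}=\Phi_tD_t+\xi_t+g_t$, where the rounding term $g_t$ sums to zero and $\|g_t\|\le2d$. Put
$$W=\sum_{t\ge1}\rho^{-t}(2d+\|\xi_t\|).$$
As $D_1=0$, on $\{\tau<\infty\}$ we have $\mu N<\|D_\tau\|\le C_1\rho^\tau W$. Therefore
$$\gamma^\tau=\rho^{-\theta\tau}\le\big(C_1W/(\mu N)\big)^\theta.$$
For each $k\ge1$, Hoeffding's inequality bounds the $L^k$ norm of $\|\xi_t\|$ by $O(\sqrt N)$, uniformly in $t$. By Minkowski's inequality the same holds for $W$. Hence $\mathbb E\gamma^\tau=O(N^{-\theta/2})$. ∎

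## 7. Examples

### 7.1 The amplifier problem: every exponent occurs

**Problem definition.** Fix $\rho\in(1,2)$ and $\alpha=1/2$. The states are $\mathsf A$, $\mathsf I$ and $\mathsf F$, and arms start in $\mathsf F$. The pairs $(\mathsf A,0)$ and $(\mathsf I,1)$ earn 0, and all other pairs earn 1.

With probability $1-\rho/2$, the next state is uniform on the three states. Otherwise, arms in $\mathsf A$ or $\mathsf I$ stay where they are, idled arms in $\mathsf F$ move to $\mathsf A$, and pulled arms in $\mathsf F$ move to $\mathsf I$.

**Analysis.** A surplus in $\mathsf A$ can be accommodated for free by idling more arms in $\mathsf F$, but doing so enlarges the next surplus.

**Proposition 2.** *The amplifier problem has positive kernels and a non-degenerate optimal plan with growth bound $\rho$. With $\theta=\log(1/\gamma)/\log\rho$,*
$$G_N=\Theta\big(N^{\min\{1/2,\;1-\theta/2\}}\big).$$

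Thus every $\beta^*\in[0,1/2]$ occurs in Corollary 1. For each $\gamma>1/4$, we can also choose $\rho<2$ with $\gamma\rho^2>1$. Every policy then has polynomially growing regret despite non-degeneracy. Both thresholds in Theorem 2 are therefore sharp for regret.

### 7.2 The insurance problem: leaving the LP solution is necessary

**Problem definition.** Given any $\gamma$, choose $\rho\in(1,2)$ with $\gamma\rho^2<1$. Add six transient states to the amplifier problem, and start all arms in the new state $s^*$.

* From $s^*$, action $a$ leads to $\mathsf B_a$.
* The pair $(\mathsf B_1,1)$ leads to $\mathsf F'$. The other three pairs in $\mathsf B_0$ and $\mathsf B_1$ lead to $\mathsf A'$ or $\mathsf I'$ with equal probability.
* Under either action, $\mathsf A'$ and $\mathsf I'$ lead to $\mathsf F$, while $\mathsf F'$ leads to $\mathsf A$.

The pairs $(\mathsf A',0)$ and $(\mathsf I',1)$ earn 0, and all other new pairs earn 1.

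**Analysis.** Arms sent to $\mathsf F'$ insure against the imbalance in period 3. The relaxation sees only the later cost of this insurance.

**Proposition 3.** *The insurance problem has a unique optimal infinite-horizon plan, and this plan has $x_2(\mathsf B_1,1)=0$. Every policy with $X_2(\mathsf B_1,1)=O(\sqrt N)$ has optimality gap $\Omega(\sqrt N)$. The fluid-hedge policy has optimality gap $O(1)$.*

The state in period 2 is deterministic. The lower bound therefore applies to fluid-balance policies built on this plan and to policies that re-solve the infinite-horizon relaxation.

## 8. Conclusion and Future Work

The fluid-hedge policy improves on $\sqrt N$ regret whenever any policy can, and it attains the best growth exponent for almost every kernel.

Two limitations remain. Without uniform noise, we prove a polynomial improvement but not the exact exponent. Also, when $G_N$ is itself of order $\sqrt N$, our bound on the optimality gap remains $O(\sqrt N)$, and a smaller bound would require a benchmark tighter than the relaxation. Extending the construction to several actions and resources is a natural next step.

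## 9. Appendix

### 9.1 Proof of Lemma 1

First let $T<\infty$. Dualizing the budget constraints gives multipliers $\lambda_t$ with $\hat v_T=U_1(s^*)$, where $U_{T+1}=0$ and
$$Q_t(s,a)=\gamma^tr(s,a)+\lambda_t(\alpha-a)+\sum_ip(s,a,i)U_{t+1}(i),\qquad U_t(s)=\max_aQ_t(s,a).$$
Set $c_t(s,a)=U_t(s)-Q_t(s,a)\ge0$. For any plan, telescoping gives
$$\bar x_t\cdot U_t=\sum_{u\ge t}(\gamma^ur+c_u)\cdot x_u.$$
The case $t=1$ is the claimed identity.

For an optimal plan all the terms $c_u\cdot x_u$ vanish, so $\bar x_t\cdot U_t\le\gamma^t/(1-\gamma)$. On the other hand, an arm may be pulled exactly when $\lambda_u<0$. This shows that, for every $s$,
$$U_t(s)\ge\min(\alpha,1-\alpha)\sum_{u\ge t}|\lambda_u|.$$
Hence $\sum_{u\ge t}|\lambda_u|\le C\gamma^t$. It follows that $|Q_t|$, $|U_t|$ and $c_t$ are at most $C\gamma^t$, uniformly in $T$.

For $T=\infty$, take a coordinatewise convergent subsequence of the finite-horizon reduced costs. The identity passes to the limit by dominated convergence, since $\hat v_T\to\hat v_\infty$. Applying it to the plan $\mathbb EX/N$ gives the formula for regret. ∎

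### 9.2 Proof of Lemma 2

The variable $f\cdot\xi$ is a sum of independent centered terms, one for each arm. Every possible value of a term has probability at least $p_{\min}$. A term with variance $s^2$ therefore has square at most $s^2/p_{\min}$ and fourth moment at most $s^4/p_{\min}$.

Expanding the fourth power gives $\mathbb E(f\cdot\xi)^4\le3\sigma(f)^4/p_{\min}$. The claim follows from Hölder's inequality in the form $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$. ∎

### 9.3 Proof of Lemma 3

Run an optimal $M$-arm policy for horizon $T$, and let $x=\mathbb EX/M$. Then $\ell(x)=G_M^T/M$.

Fix $t<T$ and $e$, and condition on the history through the choice of $X_t$. Let $\xi=Z_{t+1}-X_tP$. Consider the vectors $\mathbb E[\zeta\xi]$, where $\zeta$ ranges over functions of $Z_{t+1}$ with $|\zeta|\le1/2$. They form a compact convex set whose support function is
$$\tfrac12\mathbb E|f\cdot\xi|\ge4\chi\sqrt{w_e(X_t)}\,|f\cdot v_e|,$$
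by Lemma 2 and (3). The set therefore contains $4\chi\sqrt{w_e(X_t)}\,v_e$.

Choose a corresponding $\zeta$ and subtract its conditional mean. Now $|\zeta|\le1$, and the conditional mean of $\zeta Z_{t+1}$ is $4\chi\sqrt{w_e(X_t)}\,v_e$.

Remove the conditioning and put $h_u=\mathbb E[\zeta X_u]/M$ for $u>t$. These arrays are balanced and satisfy $|h_u|\le x_u$. They form a flow because $\zeta$ is known from period $t+1$ onward. Since $w_e(X_t)\le M$,
$$b_{t,e}(x)\ge\frac{4\chi}M\,\mathbb E\sqrt{w_e(X_t)}\ge\frac{4\chi\,w_{t,e}(x)}{\sqrt M}.$$

If $e$ is live, then $v_e$ is a signed sum of fewer than $d$ vectors $v_{e'}$ with $w_{t,e'}(x)\ge\kappa$. Scale the flow for each $e'$ to have source $4\chi\kappa v_{e'}/(d\sqrt M)$, and add these flows with the same signs. The sum is bounded entrywise by $x$, so $b_{t,e}(x)\ge4\chi\kappa/(d\sqrt M)$.

This proves the lemma, because $w_{t,e}(x)\le1$ for live edges and $w_{t,e}(x)=0$ for the others. ∎

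### 9.4 Proof of Lemma 4

We first replace one transition by a distribution with no rare outcomes.

**Lemma 6.** *There is $\eta\in(0,1)$, depending only on $d$ and $p_{\min}$, with the following property. Let $X$ be an integer action with next state $Z'$, and let $J$ be a nonnegative function of $Z'$. There are possible outcomes $z^1,\dots,z^m$ and weights $q_l\ge\eta$ summing to 1 such that:*

1. *$\sum_lq_lz^l=XP$;*
2. *$J(z^l)\le\mathbb EJ(Z')/\eta$ for all $l$;*
3. *for every edge $e$, there are numbers $|g_l|\le q_l$ with $\sum_lg_lz^l=\eta\sqrt{w_e(X)}\,v_e$.*

*Proof.* Write $w_e=w_e(X)$, and define
$$\mathcal E=\Big\{\sum_ea_e\sqrt{w_e}\,v_e:\sum_ea_e^2\le1\Big\}.$$
By (3), this is the covariance ellipsoid of $\xi=Z'-XP$, and its support function is $\sigma$. The noise lies in the span of $\mathcal E$. Its squared norm with respect to the unit ball $\mathcal E$ has mean $\dim\mathcal E\le d$.

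Put $B=\sqrt{2d}/\chi$. Let $\mathcal G$ be the set of possible values of $\xi$ with
$$\xi\in B\mathcal E\qquad\text{and}\qquad J(XP+\xi)\le2\chi^{-2}\,\mathbb EJ(Z').$$
Markov's inequality gives $\mathbb P(\xi\notin\mathcal G)\le\chi^2$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$4\chi\sigma(f)\le\mathbb E(f\cdot\xi)_+\le\Big(\max_{y\in\mathcal G}f\cdot y\Big)_++\chi\sigma(f).$$
Thus $\max_{y\in\mathcal G}f\cdot y\ge\chi\sigma(f)$ when $\sigma(f)>0$. The same holds when $\sigma(f)=0$, since then $f$ vanishes on $\mathcal G$. Hence $\chi\mathcal E\subseteq\operatorname{conv}\mathcal G$.

These sets lie in a space of dimension $d-1$. By Carathéodory's theorem, each point $\pm\chi\sqrt{w_e}\,v_e$ is a convex combination of at most $d$ points of $\mathcal G$. List all the points used as $\xi^1,\dots,\xi^m$, so that $m\le d^3$, and put $z^l=XP+\xi^l$.

The convex hull of the $\xi^l$ contains $(\chi/d)\mathcal E$, because $\sum_e|a_e|\le d(\sum_ea_e^2)^{1/2}$. Their average $\xi^{\rm av}$ lies in $B\mathcal E$. With $\omega=\chi/(dB)\le1$, the hull therefore contains $-\omega\xi^{\rm av}$. The identity
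$$0=\frac\omega{1+\omega}\,\xi^{\rm av}+\frac1{1+\omega}(-\omega\xi^{\rm av})$$
expresses zero as a convex combination of the $\xi^l$ with all weights $q_l\ge\eta_0:=\omega/(2d^3)$.

Set $\eta=\eta_0\chi$, which is at most $\chi^2/2$. Properties 1 and 2 follow. For property 3, let $\mu^\pm$ be the convex weights representing $\pm\chi\sqrt{w_e}\,v_e$, and take $g=\eta_0(\mu^+-\mu^-)/2$. ∎

Now put $\Lambda=1/\eta$. Let $J_t(z)$ be the minimum of $\mathbb E\sum_{u=t}^Tc_u\cdot X_u$ over $M$-arm policies started from counts $z$ in period $t$. By Lemma 1, $J_1(M\mathbf 1_{s^*})=G_M^T$.

We prove the following by backward induction on $t=K+1,\dots,1$. For every count vector $z$, there is a nonnegative flow $y$ from period $t$ with source $z$ such that
$$\sum_{u\ge t}c_u\cdot y_u\le\Lambda^{K+1-t}J_t(z),\qquad b_{u,e}(y)\ge\eta^{K+1-t}\sqrt{w_{u,e}(y)}\quad(t\le u\le K,\ \text{all }e).\tag{8}$$

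For $t=K+1$, take the expected counts under an optimal policy.

For $t\le K$, choose an action $X$ with $J_t(z)=c_t\cdot X+\mathbb EJ_{t+1}(Z')$. Apply Lemma 6 with $J=J_{t+1}$, and let $y^l$ be the flow given by induction for $z^l$. Define $y_t=X$ and $y_u=\sum_lq_ly_u^l$ for $u>t$.

Property 1 shows that $y$ is a flow, and property 2 gives the cost bound in (8). By property 3, the flow $\sum_lg_ly^l$ shows that $b_{t,e}(y)\ge\eta\sqrt{w_{t,e}(y)}$. For $t<u\le K$, concavity of capacity and $q_l\ge\eta$ give
$$b_{u,e}(y)\ge\eta^{K-t}\sum_lq_l\sqrt{w_{u,e}(y^l)}\ge\eta^{K-t+1/2}\sum_l\sqrt{q_lw_{u,e}(y^l)}\ge\eta^{K+1-t}\sqrt{w_{u,e}(y)}.$$
This completes the induction. Take $t=1$, $z=M\mathbf 1_{s^*}$ and $x=y/M$. ∎

### 9.5 Proof of Lemma 5

Introducing one auxiliary flow for each $j$ makes the constraints defining $\mathcal Q$ linear. Each $u_j$ is halved $O(\log N)$ times, and each pass solves $O(n)$ LPs. This gives the stated count.

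Suppose $x^*$ is $(K,\delta_K)$-hedged with loss at most $\varepsilon_K$. We show that $w_j(x^*)\le u_j^2$ throughout. This holds initially. Whenever it holds for all $j$,
$$u_jb_j(x^*)\ge u_j\delta_K\sqrt{w_j(x^*)}\ge\delta_Kw_j(x^*),$$
so $x^*\in\mathcal Q$. The algorithm halves $u_j$ only if $w_j\le u_j^2/4$ on all of $\mathcal Q$, which preserves the inequality. Hence $\mathcal Q$ never becomes empty.

Any output $x$ belongs to $\mathcal Q$ by convexity. If $u_j^2\le1/N$, then $w_j(x)\le1/N$. Otherwise $w_j(x)\ge w_j(x^j)/n>u_j^2/(4n)$, and so
$$b_j(x)\ge\delta_Kw_j(x)/u_j\ge\delta_K\sqrt{w_j(x)/(4n)}.\qquad∎$$

### 9.6 Proof of Proposition 1

Write $K=K_N$ and $m_t=\|Z_t-\bar Y_t\|$, so that $m_1=0$.

*Tracking error.* For a marked arm, the contributions in step 4, multiplied by $v_e$ and summed over edges, equal $\mathbf 1_I-p(s,a,\cdot)$. Hence, for $t<T$,
$$Z_{t+1}=X_tP+\sum_e\xi_{t,e}v_e+\xi_t',\qquad\bar Y_{t+1}=Y_tP+\sum_e\phi_{t,e}b_{t,e}v_e,$$
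where $\xi_t'$ is the noise of the unmarked arms.

By (2), at most $m_t+4d$ arms are unmarked. The Cauchy–Schwarz inequality bounds the conditional mean of $\|\xi_t'\|$ by
$$\sqrt{d(m_t+4d)}\le(1-\gamma)m_t+C.$$
Also, $\|(X_t-Y_t)P\|\le m_t+2d$. With $A_{t,e}=\mathbb E|\xi_{t,e}-\phi_{t,e}b_{t,e}|$, we obtain
$$\mathbb Em_{t+1}\le(2-\gamma)\,\mathbb Em_t+C+2\sum_eA_{t,e}.\tag{9}$$

*Unabsorbed noise.* Given the past, the contributions to $\xi_{t,e}$ are independent, centered and bounded by 1 in absolute value. Each has variance at most $p(s,a,i)p(s,a,j)$. By (5), their variances sum to at most $2Nw$, where $w=w_{t,e}(x)$. Thus we always have
$$A_{t,e}\le\mathbb E|\xi_{t,e}|\le\sqrt{2Nw}.$$
This is at most $\sqrt{2N}$, and it is at most $\sqrt2$ if $w\le1/N$.

Suppose $t\le K$ and $w>1/N$, and put $\varsigma=\sqrt{Nw}>1$. The inequality $\exp(y)\le1+y+y^2$ for $|y|\le1$ gives $\mathbb E\exp(|\xi_{t,e}|/\varsigma)\le2\exp(2)$. By (4),
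$$\frac{Nb_{t,e}}{n\varsigma}\ge\frac{\delta_K\sqrt N}{2n^{3/2}}\ge\frac K\gamma\ge K\log\frac1\gamma.$$
Using $y_+\le\exp(y)$, we conclude that
$$A_{t,e}=\mathbb E\Big(|\xi_{t,e}|-\frac{Nb_{t,e}}n\Big)_+\le2\exp(2)\,\varsigma\gamma^K\le C\gamma^K\sqrt N.$$
Combining these cases gives $\sum_{t<T}\sum_e\gamma^tA_{t,e}\le C(1+\gamma^K\sqrt N)$.

*Regret.* Multiply (9) by $\gamma^{t+1}$ and sum over $t<T$. Since $\gamma(2-\gamma)<1$,
$$\sum_{t\le T}\gamma^t\,\mathbb Em_t\le C(1+\gamma^K\sqrt N).$$
Lemma 1, (2) and (5) now give
$$R_N^T(\pi_N)\le2N\ell(x)+C\sum_{t\le T}\gamma^t(\mathbb Em_t+2d)\le C(1+\gamma^K\sqrt N).$$
Here we used $\ell(x)\le\varepsilon_K$ if $K\ge1$, and $\ell(x)=0$ if $K=0$. The proposition follows from (1). ∎

### 9.7 Proof of Proposition 2

Consider the plan that pulls all mass in $\mathsf A$, none in $\mathsf I$, and half of the mass in $\mathsf F$. The masses of $\mathsf A$ and $\mathsf I$ remain equal, so the budget holds. The plan earns 1 in every period and is therefore optimal. The mass of $\mathsf F$ is always at least $(1-\rho/2)/3$, so the plan is non-degenerate with $s_t=\mathsf F$.

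Take $q_t=(1,0,1/2)$, in the order $\mathsf A,\mathsf I,\mathsf F$. For a zero-sum $D$, let $\Delta=D(\mathsf A)-D(\mathsf I)$. Then $q_t\cdot D=\Delta/2$, and
$$\Phi_tD=\tfrac\rho2(\Delta,-\Delta,0).$$
Thus $\rho$ is a growth bound. Theorems 1(a) and 2 give the upper bound on $G_N$.

For the lower bound, fix any policy and define
$$\Delta_t=Z_t(\mathsf A)-Z_t(\mathsf I),\qquad H_t=X_t(\mathsf A,0)-X_t(\mathsf I,1).$$
Its regret is at least $\sum_t\gamma^t\mathbb E|H_t|$. Since equally many arms are pulled and idled,
$$X_t(\mathsf F,0)-X_t(\mathsf F,1)=\Delta_t-2H_t.\tag{10}$$
The conditional mean of $\Delta_{t+1}$ is therefore $\rho(\Delta_t-H_t)$.

By Lemma 2 and positivity of the kernels, $\mathbb E|\Delta_2|\ge c_2\sqrt N$ for some $c_2>0$. For every $L\ge1$,
$$N\ge\mathbb E[\operatorname{sign}(\Delta_2)\,\Delta_{2+L}]\ge\rho^L\Big(c_2\sqrt N-\sum_{i=0}^{L-1}\rho^{-i}\,\mathbb E|H_{2+i}|\Big).$$
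Choose the least $L\ge1$ with $\rho^L\ge2\sqrt N/c_2$. The sum must then be at least $c_2\sqrt N/2$. Hence the regret is at least
$$\tfrac12c_2\gamma^2\sqrt N\,\min\{1,(\gamma\rho)^L\}.$$
Finally, $(\gamma\rho)^L=(\rho^L)^{1-\theta}=\Theta(N^{(1-\theta)/2})$. ∎

### 9.8 Proof of Proposition 3

*Uniqueness.* A plan with $x_2(\mathsf B_1,1)=0$ can earn 1 in every period, and this requirement determines all of its actions. If $x_2(\mathsf B_1,1)>0$, the masses of $\mathsf A$ and $\mathsf I$ differ in period 4. By (10), earning 1 forever would multiply this difference by $\rho$ in every period, which is impossible.

*Policies close to the plan.* Condition on $k=X_2(\mathsf B_1,1)$. The difference $\Delta'=Z_3(\mathsf A')-Z_3(\mathsf I')$ is a sum of $N-k$ independent fair signs, and $Z_3(\mathsf F')=k$. As in (10), at least $(|\Delta'|-k)_+/2$ arms earn 0 in period 3. If $k=O(\sqrt N)$, the central limit theorem shows that the regret is $\Omega(\sqrt N)$.

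*A better policy.* For large $N$, choose $k=\lceil\sqrt N\log N\rceil$. All arms can earn 1 in period 3 unless $|\Delta'|>k$. By Hoeffding's inequality, this event has probability at most $2\exp(-\frac12\log^2N)$.

From period 4 onward, use the linear policy of the amplifier problem with $q_t=(1,0,1/2)$. Every arm earns 1 before that policy's stopping time. The initial deviation has norm $2k$, so the stopping-time estimate in the proof of Theorem 2 holds with $W+2k$ in place of $W$. It follows that
$$G_N=O\big(N^{1-\theta/2}\log^\theta N\big).$$

Since $\gamma\rho^2<1$, we have $\theta>2$, so $G_N$ tends to zero polynomially. The $\Omega(\sqrt N)$ regret above is therefore also an $\Omega(\sqrt N)$ optimality gap.

*The fluid-hedge policy.* No edge is live in periods 1 and 3. In period 2, the only live edge is $\{\mathsf A',\mathsf I'\}$, and it has $w_{2,e}\ge1/8$ under every plan. From period 4 onward, every live edge has $w_{t,e}\ge(1-\rho/2)^2/9$. The bandit is thus uniformly noisy, and Corollary 1 gives an $O(1)$ optimality gap. ∎
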